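# Resilient Average Consensus with Trusted Isolation: Sharp Thresholds on Link Reliability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact average consensus when links fail at random, their reliabilities are only known to lie in a range, and misbehaving nodes see all link states. Such a node can time its broadcasts so that different neighbors hear different messages, and blame its silences on the links. We assume that misbehaving nodes are pairwise nonadjacent, normal nodes are connected, neighbors know each other's true initial states, and isolation is trusted. For independent links of reliability at least $\underline p$, we prove that the exact average of the non-isolated nodes can be reached on all graphs with arbitrarily small failure probability if and only if $\underline p>1/4$. It can be reached with probability one if and only if $\underline p>1/2$. Both thresholds are determined for every interval of reliabilities. When transmitters also suffer outages and $\underline p$ bounds the delivery probability, we determine both thresholds for the class of graphs of minimum degree at least $d\ge2$. The first is asymptotic to $(\ln d)/d$, while the second remains $1/2$. The impossibility results cover all algorithms and need only one misbehaving node.

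## 1. INTRODUCTION

Average consensus underlies many estimation and coordination tasks in wireless networks, where nodes may be compromised and packets may be lost. Defenses against misbehaving nodes fall into two main categories.

The first category relies on redundancy in the graph. Mean-subsequence-reduced algorithms discard extreme states, and so give up the exact average [2]. Certified relaying recovers the average under strong connectivity conditions [3].

The second category detects misbehavior from two-hop information and undoes its effect. Zheng *et al.* [1] propose the D-DCC algorithm for reliable links. Their S-DCC algorithm allows link failures and aims at the average in expectation, against random errors that are independent of the failures. Hadjicostis and Domínguez-García [4] obtain the exact average with infrequent two-hop checks. Yuan and Ishii [5] allow directed graphs and neighboring attackers. Both [4] and [5] assume reliable links.

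The checks in [1] and [5] work because a broadcasting node sends the same message to all its neighbors, each of which verifies a part of it. The same property lowers the connectivity needed for Byzantine consensus [6]. By combining broadcast with link failures, [1] raises a question that, to our knowledge, has not been asked: *how unreliable can links be before broadcast stops protecting the average?*

Consider a node with two links, each up with probability $1/2$. It sends one message when only the first link is up, sends another when only the second is up, and is otherwise silent. Each neighbor sees a consistent node behind a link of reliability $1/4$. The neighbors may still compare records through the rest of the network and isolate a suspect, so it is not evident that this attack succeeds. We show that on a ring it defeats every algorithm, and that no attack works above $1/4$.

The closest study of this kind of equivocation that we know is by Sangwan *et al.* [7]. They treat one-way communication over a known noisy channel, with a sender that does not see the noise. Selective silence over point-to-point links is studied in [8], and random transmitter failures in [9, 10].

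The main contributions hold under Assumptions 1–3 below.

- For link reliabilities in $[\underline p,\bar p]$, we find the exact worst-case thresholds for arbitrarily small failure probability and for zero failure probability. They always differ. With transmitter outages, we find both thresholds for every minimum degree $d\ge2$.
- We attain the first threshold with a detection and compensation algorithm whose messages contain one number per neighbor. We attain the second with a relay algorithm.
- We prove that, on fixed worst-case graphs, the time needed at a small distance $\epsilon$ above the first threshold is $\Theta(\epsilon^{-2}\ln(1/\delta))$ for small failure probability $\delta$.

Section 2 gives the models, Section 3 the algorithms, and Section 4 the analysis and the impossibility results. Section 5 evaluates the thresholds, and Section 6 concludes.

*Notation:* $\mathcal B(p)$ is the Bernoulli law and $\mathbf 1\{\cdot\}$ is an indicator. Hoeffding's inequality states that a sum of $n$ independent Bernoulli variables deviates from its mean by at least $\lambda n$, in a given direction, with probability at most $e^{-2\lambda^2n}$.

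## 2. PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Network Model

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, with $N\ge2$ nodes. Node $i$ has neighbor set $\mathcal N_i$ and initial state $x_i(0)\in\mathbb R$. The normal nodes form a nonempty set $\mathcal V_s$, and the other nodes are misbehaving.

In slot $k=1,2,\dots$, each link has a state $\ell_{ij}(k)=\ell_{ji}(k)\sim\mathcal B(p_{ij})$ and each transmitter has a state $\beta_i(k)\sim\mathcal B(\sigma_i)$. All these variables are independent. Each node sends one message or stays silent. A message of $i$ reaches $j\in\mathcal N_i$ exactly when $\beta_i(k)\ell_{ij}(k)=1$. Receivers identify the sender, but cannot distinguish silence from loss.

Normal nodes know only that the parameters satisfy one of two models, with $\underline p>0$.

- **Model I (link failures).** All $\sigma_i=1$ and all $p_{ij}\in[\underline p,\bar p]$. The graph is arbitrary. In formulas we set $d=2$.
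- **Model II (link failures and outages).** We have $\sigma_ip_{ij}\ge\underline p$ for all $i$ and $j\in\mathcal N_i$. Every degree is at least $d\ge2$. In formulas we set $\bar p=1$.

The link model of [1], with $p$ known, is Model I with $\underline p=\bar p=p$.

### 2.2 Information Set and Misbehavior Model

Misbehaving nodes may cooperate and send arbitrary messages. They know the algorithm, the parameters, the initial states and all past messages. They also see all link and transmitter states up to and including the current slot.

**Assumption 1.** No two misbehaving nodes are adjacent, and $\mathcal V_s$ induces a connected subgraph.

**Assumption 2.** Each node knows $N$, and knows $\mathcal N_i$ and the true $x_i(0)$ for itself and for each neighbor $i$.

**Assumption 3 (trusted isolation).** At the end of a slot, a normal node may *report* a neighbor. The reported node is permanently isolated, and this is announced to all nodes before the next slot. Misbehaving nodes cannot report.

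These assumptions make the setting of [1] explicit. Assumption 3 corresponds to the detection sharing of [5].

### 2.3 Problem of Interest

Let $\mathcal V_r$ be the set of nodes that are never isolated, and let $z_j(k)$ be the output of node $j$. An execution *succeeds* if no normal node is isolated and

$$\lim_{k\to\infty}z_j(k)=\frac1{|\mathcal V_r|}\sum_{i\in\mathcal V_r}x_i(0),\qquad\forall j\in\mathcal V_s.\tag{1}$$

The *failure probability* of an algorithm is the worst case over initial states, admissible parameters, misbehaving sets and attacks. We ask when it can be made arbitrarily small, and when it can be made zero.

Let $m=\min\{\bar p,1/2\}$ and define

$$\frac1{\kappa_d}=\min_{0<s<1}\Big\{\frac1s+\frac1{(1-s)^{d-1}}\Big\},\tag{2}$$

$$\kappa=\begin{cases}m(1-m)&\text{in Model I},\\ \kappa_d&\text{in Model II},\end{cases}\qquad\qquad\kappa^\circ=\frac{\bar p}{1+\bar p}.\tag{3}$$

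We will show that, over the graphs allowed by the model, the two answers are $\underline p>\kappa$ and $\underline p>\kappa^\circ$. Note that $\kappa<\kappa^\circ$, and that $\underline p>\kappa^\circ$ is equivalent to $\underline p>\bar p(1-\underline p)$.

## 3. DETECTION AND COMPENSATION DESIGN

Both algorithms group slots into *epochs*. A normal node sends the same information set in every slot of an epoch.

### 3.1 Detection Strategies

Suppose that $\epsilon=\underline p-\kappa>0$, and put $\theta=\kappa+\epsilon/2$.

Node $j$ stores the total amount $f_{ji}(t)$ that it has taken from each neighbor $i$ before epoch $t$, with $f_{ji}(0)=0$. This bookkeeping follows flow updating [11] and the running sums of [4]. Its state is

$$x_j(t)=x_j(0)+\sum_{i\in\mathcal N_j}f_{ji}(t),\tag{4}$$

and its information set is $\Psi_j(t)=(f_{ji}(t))_{i\in\mathcal N_j}$. A hat marks a received value. As in [1], we tolerate errors up to $\alpha\rho^t$, where $\alpha\ge0$ and $0<\rho<1$. At the end of an epoch of $n$ slots, node $j$ applies two tests to each non-isolated neighbor $i$.

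- *Detection Strategy I:* Report $i$ unless at least $\theta n$ messages arrived from it, all identical.
- *Detection Strategy II:* Report $i$ unless its message is a real vector indexed by $\mathcal N_i$ with $|\hat f_{ij}(t)+f_{ji}(t)|\le\alpha\rho^t$.

### 3.2 Compensation Scheme & R-DCC Algorithm

After the isolations are announced, node $j$ computes $\hat x_i(t)=x_i(0)+\sum_{l\in\mathcal N_i}\hat f_{il}(t)$ for each remaining neighbor and sets

$$f_{ji}(t+1)=\begin{cases}f_{ji}(t)+\frac1N\big(\hat x_i(t)-x_j(t)\big),&i\text{ not isolated},\\0,&i\text{ isolated}.\end{cases}\tag{5}$$

The second case compensates all past exchanges with an isolated node. This gives the repetition-based detection-compensation consensus (R-DCC) algorithm. Put $K=2^{d-1}N^2$.

**Algorithm 1 (R-DCC, with parameter $\delta\in(0,1)$).** In epoch $t=0,1,\dots$, node $j$ does the following.

1. Output $x_j(t)$ and send $\Psi_j(t)$ for $n_t=\lceil2\epsilon^{-2}\ln(K(t+1)(t+2)/\delta)\rceil$ slots.
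2. Apply Detection Strategies I and II.
3. Update by (5) and (4).

### 3.3 E-DRC Algorithm

Strategy I may isolate an unlucky normal node. To reach failure probability zero, a node must be reported only on conclusive evidence, and the algorithm must cope with silent nodes that are never isolated. The evidence-based detection and relay consensus (E-DRC) algorithm therefore relays initial states, as in [3]. Each node checks what is relayed in its name, as a watchdog does [12].

The information set $\Psi_j$ is now a table. An entry $(w,y,l)$ asserts that $x_w(0)=y$, and its *label* $l$ names the node from which this was learned.

- *Detection Strategy III:* On receiving a message from $i$, node $j$ reports $i$ unless the message is a table with three properties. All labels lie in $\mathcal N_i\cup\{i\}$. Any entry labeled $i$ equals $(i,x_i(0),i)$. For every entry $(w,y,j)$, the table $\Psi_j$ has an entry $(w,y,\cdot)$.

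Put $\theta^\circ=(\underline p+\bar p(1-\underline p))/2$.

**Algorithm 2 (E-DRC).** Epoch $t=1,2,\dots$ has $n=t$ slots. Epochs are grouped into *runs* of $N-1$. Node $j$ does the following.

1. At the start of a run, set $\Psi_j=\{(l,x_l(0),l):l\in\mathcal N_j\cup\{j\}\}$.
2. In every slot, send $\Psi_j$ and apply Detection Strategy III.
3. At the end of an epoch, after the announcements, *accept* each table received at least $\theta^\circ n$ times in that epoch from a non-isolated neighbor $i$. For each of its entries $(w,y,\cdot)$, add $(w,y,i)$ to $\Psi_j$ if $\Psi_j$ has no entry for $w$.
4. Output the average of the values of the non-isolated nodes in the table of the last completed run. Before the first run ends, output $x_j(0)$.

## 4. PERFORMANCE ANALYSIS

Assumptions 1–3 hold throughout this section. Every statement applies to both models.

### 4.1 Analysis of R-DCC

We first bound the rate at which a node can address two groups of neighbors separately.

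**Lemma 1.** *Split a set of $d$ neighbors of $i$ into two nonempty parts. Then one of these neighbors, say $j$, has the following property: the probability that the link from $i$ to $j$ is up, while all links from $i$ to the opposite part are down, is at most $\kappa$.*

*Proof.* Let the parts have sizes $a$ and $b$, and smallest link probabilities $r$ and $s$. Considering a least reliable link in each part, it suffices to show

$$\min\{r(1-s)^b,\ s(1-r)^a\}\le\kappa.\tag{6}$$

In Model I we have $a=b=1$ and $r,s\le\bar p$. The product of the two terms is $r(1-r)s(1-s)\le\kappa^2$, which gives (6).

In Model II, let $q$ be the maximum of the left side of (6) over $[0,1]^2$, and let $(r,s)$ attain it. Since $q>0$, we have $0<r,s<1$. We claim that

$$\frac{br}{1-r}\cdot\frac{as}{1-s}\ge1.\tag{7}$$

Otherwise there is $\lambda$ with $as/(1-r)<\lambda<(1-s)/(br)$. In the direction $(1,\lambda)$, the logarithms of the two terms have derivatives $1/r-b\lambda/(1-s)>0$ and $\lambda/s-a/(1-r)>0$. This contradicts maximality.

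By (7) and the symmetry $(a,r)\leftrightarrow(b,s)$, we may assume $r/(1-r)\ge1/b$. Bernoulli's inequality gives

$$(1-r)^{1-a}\ge1+\frac{a-1}b=\frac{d-1}b.$$

Put $y=s(1-r)^{a-1}$, so that $y\le sb/(d-1)$. Since $b\le d-1$, concavity gives $1-y\ge(1-s)^{b/(d-1)}$. Hence

$$\frac1{\kappa_d}\le\frac1y+\frac1{(1-y)^{d-1}}\le\frac{1-r}{s(1-r)^a}+\frac r{r(1-s)^b}\le\frac{1-r}q+\frac rq=\frac1q.$$

Thus $q\le\kappa_d$. ∎

The next lemma shows that Strategy I restores the broadcast property.

**Lemma 2.** *Let $\epsilon=\underline p-\kappa>0$. For an epoch of $n$ slots, there is an event of probability at least $1-Ke^{-\epsilon^2n/2}$, determined by the link and transmitter states, on which the following hold if no normal node is isolated before the epoch ends.*

*(a) Every normal node passes Strategy I at all its normal neighbors.*

*(b) A misbehaving node that passes Strategy I at all its neighbors has delivered the same message to all of them.*

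*Proof.* For each node $i$ with at least $d$ neighbors, fix $d-1$ of them. A *test set* of $i$ consists of these and one further neighbor. There are at most $N^2$ test sets in total. Consider the following conditions.

- For every $i$ and $j\in\mathcal N_i$, we have $\beta_i\ell_{ij}=1$ in at least $\theta n$ slots.
- For every test set and each of its $2^{d-1}-1$ splits, the event given by Lemma 1 occurs in fewer than $\theta n$ slots.

These are at most $K$ conditions. By Hoeffding's inequality, each fails with probability at most $e^{-\epsilon^2n/2}$. Suppose that all hold. Then (a) is immediate.

For (b), let $i$ be misbehaving. The claim is trivial if $i$ has one neighbor, so assume that it has at least $d$. All of them are normal, and each has received a single message value at least $\theta n$ times.

Suppose that these values differ within a test set. Split the set into the holders of one value and the rest, and take $j$ from Lemma 1. By the second condition, in some slot in which $j$ received a message, a link to the opposite part was also up. A node of that part then received the same message, a contradiction. So the value is constant on each test set. The test sets of $i$ share a node and cover $\mathcal N_i$, which proves (b). ∎

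**Theorem 1.** *If $\underline p>\kappa$, then R-DCC has failure probability at most $\delta$.*

*Proof.* The events of Lemma 2 hold in all epochs except with probability at most $\sum_{t\ge0}\delta/((t+1)(t+2))=\delta$. Assume that they hold.

By induction on $t$, adjacent normal nodes receive each other's information sets, satisfy $f_{ij}(t)=-f_{ji}(t)$, and pass both tests. Hence no normal node is isolated.

For a misbehaving $i\in\mathcal V_r$, define $f_{ij}(t)=-f_{ji}(t)$ and define $x_i(t)$ by (4). By Lemma 2(b), all neighbors of $i$ receive the same vector and compute the same $\hat x_i(t)$. Each entry of this vector passes Strategy II at the corresponding neighbor. Thus $e_i(t)=\hat x_i(t)-x_i(t)$ satisfies $|e_i(t)|\le N\alpha\rho^t$. For normal nodes, $e_i(t)=0$.

Let $t$ be later than the last isolation. The amounts $f_{ji}(t)$ are antisymmetric inside $\mathcal V_r$ and vanish toward isolated nodes, so

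$$\sum_{i\in\mathcal V_r}x_i(t)=\sum_{i\in\mathcal V_r}x_i(0).$$

Every edge has a normal endpoint. Therefore (5) gives

$$x(t+1)=x(t)-\tfrac1NL_r\big(x(t)+e(t)\big),$$

where $L_r$ is the Laplacian of the subgraph induced by $\mathcal V_r$. This subgraph is connected by Assumption 1, and the eigenvalues of $L_r$ lie in $[0,N]$. The deviation $\Delta(t)$ of $x(t)$ from its average thus satisfies $\|\Delta(t+1)\|_2\le\mu\|\Delta(t)\|_2+\|e(t)\|_2$ for some $\mu<1$. It tends to zero geometrically in $t$, and (1) follows. ∎

**Remark 1.** We have $\kappa_2=1/4$, the symmetric rate of the two-user collision channel [13]. Here a collision is a slot in which both audiences are listening.

Moreover, $\kappa_d\sim(\ln d)/d$. Indeed, if $s\ge(\ln d)/(d-1)$, the second term in (2) is at least $d$. Otherwise the first exceeds $(d-1)/\ln d$. Choosing $s$ with $(1-s)^{1-d}=d/\ln^2d$ gives the matching bound.

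### 4.2 Analysis of E-DRC

**Theorem 2.** *E-DRC never isolates a normal node. If $\underline p>\kappa^\circ$, then almost surely all normal outputs equal the average in (1) after finitely many slots.*

*Proof.* Let $i$ and $j$ be normal neighbors. An entry of $\Psi_i$ labeled $j$ is either $(j,x_j(0),j)$ or was copied from $\Psi_j$ earlier in the run. Tables only grow during a run. Hence $i$ always passes Strategy III.

Call an epoch of $n$ slots *good* if, for every $i$ and $j\in\mathcal N_i$:

- $\beta_i\ell_{ij}=1$ in at least $\theta^\circ n$ slots;
- for every other $l\in\mathcal N_i$, fewer than $\theta^\circ n$ slots have $\ell_{ij}=1$ and $\ell_{il}=0$.

The corresponding probabilities per slot are at least $\underline p>\theta^\circ$ and at most $\bar p(1-\underline p)<\theta^\circ$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely all but finitely many epochs are good.

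Consider a run of good epochs. We show by induction over its epochs that all entries of normal tables are true. This holds at the start, and copying from a normal node preserves it. Suppose that $j$ accepts a table from a misbehaving node $i$. By the second condition, every neighbor of $i$ received that table during the epoch. These neighbors are normal, and none reported $i$. So each entry either equals $(i,x_i(0),i)$ or repeats an assertion in a normal table, and it is true.

Every node appears in the initial table of some normal node. In each good epoch, normal neighbors accept each other's tables. Since $\mathcal V_s$ is connected, every normal table contains all true initial states at the end of the run. Finally, only finitely many isolations occur. ∎

**Remark 2.** If $\underline p=\bar p=p$, Theorem 2 applies for every $p>0$. A known common link reliability therefore allows almost sure exactness, even against attackers that see the link states. The obstructions below come from uncertainty about the reliabilities.

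### 4.3 Optimality of the Thresholds

A *gate graph* consists of two connected subgraphs $\mathcal X$ and $\mathcal Y$, with no edge between them, and two further nonadjacent nodes $u,v$, called gates. Each gate has $d-1$ neighbors in $\mathcal X$ and one in $\mathcal Y$.

For $d=2$, every ring with $N\ge4$ is a gate graph. Taking $\mathcal X$ and $\mathcal Y$ to be cliques on $d+1$ nodes gives minimum degree $d$. Assumption 1 holds when one gate misbehaves. The algorithms in this subsection may know the graph, use private randomness and send messages of any size.

In all constructions, non-gate transmitters are always on, and links inside $\mathcal X$ and $\mathcal Y$ have probability $\bar p$. The *channel state* of a gate is $Z=(\beta,\xi,\eta)$. It lists the states of its transmitter, of its $d-1$ links to $\mathcal X$, and of its link to $\mathcal Y$. We call $Z$ *$q$-admissible* if its coordinates are independent and their parameters satisfy the model with lower bound $q$.

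The next lemma lets one misbehaving gate imitate two normal gates at once.

**Lemma 3.** *There are jointly distributed $\kappa$-admissible states $Z_c=(\beta_c,\xi_c,\eta_c)$ and $Z'_c=(1,\xi'_c,\eta'_c)$, for $c\in\{0,1\}$, such that*

$$\beta_c\xi_c=(1-\eta'_c)\xi'_c,\qquad\beta_{1-c}\eta_{1-c}=\eta'_c\mathbf 1\{\xi'_c=0\}.\tag{8}$$

*Proof.* **Case 1 (Model I).** Let $\xi'_0,\eta'_0,\xi'_1,\eta'_1$ be independent $\mathcal B(m)$ variables. Put $\beta_c=1$ and define $\xi_c,\eta_c$ by (8). These two variables depend on different primed pairs, so they are independent. Both have mean $m(1-m)=\kappa$.

**Case 2 (Model II).** Let $s$ attain the minimum in (2), and put $r=1-\kappa/s$. Then $0<r<1$ and

$$s(1-r)=r(1-s)^{d-1}=\kappa.$$

Let $Z'_c$ have independent coordinates, with law $\mathcal B(s)$ for those of $\xi'_c$ and $\mathcal B(r)$ for $\eta'_c$. It is $\kappa$-admissible because $r,s>\kappa$.

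Give $Z'_c$ type O if $\eta'_c=0$, type S if $\eta'_c=1$ and $\xi'_c=0$, and type B otherwise. These types have probabilities $1-r$, $\kappa$ and $r-\kappa$. Couple the types of $(Z'_0,Z'_1)$ as follows.

| Types | (S,O) | (O,S) | (O,O) | (B,B) |
|---|---|---|---|---|
| Probability | $\kappa$ | $\kappa$ | $1-r-\kappa$ | $r-\kappa$ |

Given the types, draw the two states independently from their conditional laws. Put $\beta_c=1-\eta'_c$ and $\xi_c=\xi'_c$. If $Z'_c$ has type O, let $\eta_c$ indicate that $Z'_{1-c}$ has type S. Otherwise let $\eta_c$ be a fresh $\mathcal B(s)$ variable.

Type S is always paired with type O, so (8) holds. Since $\kappa/(1-r)=s$, the law of $\eta_c$ given $Z'_c$ is always $\mathcal B(s)$. Thus $Z_c$ has independent coordinates, with transmitter probability $1-r$ and link probabilities $s$. It is $\kappa$-admissible. ∎

We combine this coupling with the covering argument of Fischer, Lynch and Merritt [14].

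**Theorem 3.** *If $\underline p\le\kappa$, then on every gate graph every algorithm has failure probability at least $1/4$, even with only one misbehaving node.*

*Proof.* Join two copies of each part into the cyclic network

$$\mathcal H:\quad\mathcal X_0-v_0-\mathcal Y_0-u_1-\mathcal X_1-v_1-\mathcal Y_1-u_0-\mathcal X_0.$$

Every node of $\mathcal H$ has the same local surroundings as its original, and runs the algorithm of its original. Nodes of $\mathcal X_1$ start at $1$, and all others at $0$. Reports are recorded but have no effect. For each slot and each gate $g\in\{u,v\}$, draw the variables of Lemma 3 independently, and give $g_c$ the channel state $Z^g_c$.

Each of the four copies $g_c$ defines a scenario on $\mathcal G$. Its normal nodes are $g_c$ and the two blocks adjacent to it, with their initial and channel states from $\mathcal H$. The other gate $h$ misbehaves and has channel state $Z'^h_c$. By Lemma 3, the real channel variables are independent and admissible.

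In $\mathcal H$, the normal $\mathcal X$-block is adjacent to $h_c$, and the normal $\mathcal Y$-block to $h_{1-c}$. The attacker simulates all the remaining nodes of $\mathcal H$. In each slot it draws their channel variables from the conditional law given the real ones, which it sees. It then

- sends the message of $h_c$ if $\eta'_c=0$;
- sends the message of $h_{1-c}$ if $\eta'_c=1$ and $\xi'_c=0$;
- stays silent otherwise.

By (8), the normal nodes receive exactly what they receive in $\mathcal H$. All four scenarios can therefore be realized on the probability space of $\mathcal H$. They agree with it up to and including the first slot in which a report is made.

Suppose that a report is made, and take a first one. Any two adjacent nodes of $\mathcal H$ are both normal in some scenario. That scenario isolates a normal node.

Suppose that no report is made. A node of $\mathcal Y_0$ then has the same outputs in the scenarios of $v_0$ and $u_1$. Condition (1) requires the limit $0$ in the first and $|\mathcal X|/N$ in the second.

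On every outcome at least one scenario fails, so some scenario fails with probability at least $1/4$. ∎

**Theorem 4.** *If $\underline p\le\kappa^\circ$, then on every gate graph every algorithm has positive failure probability, even with at most one misbehaving node.*

*Proof.* Suppose that an algorithm has failure probability zero. Run it, with reports having no effect, on

$$\mathcal H':\quad\mathcal Y_0-v-\mathcal X-u-\mathcal Y_1.$$

Here $\mathcal Y_0$ never hears from $u$, and $\mathcal Y_1$ never hears from $v$. Nodes of $\mathcal Y_1$ start at $1$, and all others at $0$.

For each gate and slot, independently draw $Z'=(1,\xi',\eta')$, with independent $\mathcal B(\bar p)$ coordinates in $\xi'$ and an independent $\eta'\sim\mathcal B(\underline p)$. The gate has state $Z=(\beta,\xi,\eta)$, where $\eta$ is a fresh $\mathcal B(\bar p)$ variable and

$$(\beta,\xi)=\big(1,(1-\eta')\xi'\big)\ \text{ in Model I},\qquad(\beta,\xi)=(1-\eta',\xi')\ \text{ in Model II}.$$

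Both $Z$ and $Z'$ are $\underline p$-admissible, because $\bar p(1-\underline p)\ge\underline p$.

In Scenario 1 on $\mathcal G$, the normal nodes are $\mathcal Y_0$, $v$ and $\mathcal X$. Gate $u$ misbehaves and has real channel state $Z'$. It simulates $u$ and $\mathcal Y_1$, and sends the simulated message exactly when $\eta'=0$. It is never heard in $\mathcal Y$, and its deliveries to $\mathcal X$ are $(1-\eta')\xi'=\beta\xi$. So this scenario agrees with $\mathcal H'$ through the first report. Scenario 2 is symmetric, with normal nodes $\mathcal X$, $u$ and $\mathcal Y_1$.

We claim that almost surely no report is made in $\mathcal H'$. A first report between two nodes that are both normal in one of these scenarios has probability zero. It remains to exclude that $\mathcal Y_0$ reports $u$, or that $\mathcal Y_1$ reports $v$. The two cases have the same proof. Suppose that, with positive probability, the first reports occur in slot $T$ and include a report of $u$ from $\mathcal Y_0$.

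Consider Scenario 3 on $\mathcal G$. Gate $v$ misbehaves, and $\mathcal Y$ has the initial states of $\mathcal Y_0$. All transmitters are on, and all gate links have probability $\underline p\le1/2$. The attacker privately simulates $v,\mathcal X,u,\mathcal Y_1$ and their channels in $\mathcal H'$, with the real $\mathcal Y$ in the role of $\mathcal Y_0$. It transmits exactly when the simulated $v$ would deliver a message to $\mathcal Y_0$.

Let $\Omega$ be the event that, in slots $1,\dots,T$, the link from $v$ to $\mathcal Y$ is up and all other gate links are down. It has positive probability. On $\Omega$, until the first announcement, the real nodes of $\mathcal X\cup\{u\}$ behave as in an attack-free execution in which all gate links are down for $T$ slots. That event also has positive probability, and any report in it would be a failure. Hence these nodes almost surely make no first report by slot $T$.

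Given $\Omega$, the real $\mathcal Y$ therefore behaves as $\mathcal Y_0$ up to its first report or slot $T$. With positive probability it isolates the normal node $u$. This contradiction proves the claim.

Thus a node of $\mathcal X$ almost surely has the same outputs in Scenarios 1 and 2, and nobody is isolated. Its limit must be both $0$ and $|\mathcal Y|/N$, which is impossible. ∎

Finally, we determine how consensus slows down near $\kappa$. An execution *finishes at slot $T$* if no normal node is isolated by then and every normal output equals the average of the initial states of the nodes not yet isolated.

**Theorem 5.** *Let $\epsilon=\underline p-\kappa>0$ and $\delta\in(0,1)$.*

*(a) Some algorithm finishes at slot $T=(N-1)\lceil2\epsilon^{-2}\ln(KN/\delta)\rceil$ with probability at least $1-\delta$.*

*(b) There are $c_0,\epsilon_0>0$, depending only on the model, $d$ and $\bar p$, with the following property. If $\epsilon\le\epsilon_0$, every algorithm that finishes on a gate graph at a fixed slot $T$, with worst-case probability at least $1-\delta$, has $T\ge c_0\epsilon^{-2}\ln\frac1{16\delta}$.*

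*Proof.* (a) Perform one run of E-DRC with epochs of $T/(N-1)$ slots, with $\theta$ in place of $\theta^\circ$, and with Strategy I added. The events of Lemma 2 hold in all epochs with probability at least $1-\delta$. Then no normal node is isolated, and normal neighbors accept each other's tables. Every table accepted from a misbehaving node has reached all its neighbors. The induction in Theorem 2 now shows that the final tables are true and complete.

(b) The four scenarios of Theorem 3 do not depend on $\underline p$. The same case distinction, stopped at slot $T$, shows that one of them fails to finish with probability $P\ge1/4$.

Since $\bar p$ and the parameters $m$ or $r,s$ of Lemma 3 exceed $\kappa$, only the normal gate is inadmissible for small $\epsilon$. In Model I, raise its two link probabilities to $\kappa+\epsilon$. In Model II, raise its transmitter probability to $1-r+\epsilon/s$. Keep the attack rule unchanged. The new scenario is admissible, so it fails to finish with probability $P'\le\delta$.

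For small $\epsilon$, the changed parameters stay in a compact subinterval of $(0,1)$. The relative entropy of the old channel law with respect to the new one is therefore at most $C\epsilon^2$ per slot. In both scenarios the execution is the same randomized function of the channel states. The data processing inequality gives

$$CT\epsilon^2\ge P\ln\frac P{P'}+(1-P)\ln\frac{1-P}{1-P'}\ge\frac14\ln\frac1\delta-\ln2=\frac14\ln\frac1{16\delta}.\qquad∎$$

**Remark 3.** Table 1 compares the guarantees. The methods of [4] and [5] are more general in other respects. They include schemes without trusted isolation, and [5] allows directed graphs and adjacent attackers.

*Table 1. Comparison with representative algorithms.*

| Method | Links | Attack | Consensus value |
|---|---|---|---|
| D-DCC [1]; [4]; [5] | Reliable | Malicious | Exact |
| S-DCC [1] | Common reliability | Independent of link states | In expectation |
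| R-DCC | Uncertain, $\underline p>\kappa$ (tight) | Sees all link states | Exact with probability $\ge1-\delta$ |
| E-DRC | Uncertain, $\underline p>\kappa^\circ$ (tight) | Sees all link states | Exact almost surely |

## 5. NUMERICAL EVALUATIONS

Tables 2 and 3 evaluate (2) and (3). They are computed from the formulas, not from simulations.

*Table 2. Thresholds in Model I.*

| $\bar p$ | 0.2 | 0.4 | 0.5 | 0.8 | 1 |
|---|---|---|---|---|---|
| $\kappa$ | 0.160 | 0.240 | 0.250 | 0.250 | 0.250 |
| $\kappa^\circ$ | 0.167 | 0.286 | 0.333 | 0.444 | 0.500 |

*Table 3. First threshold in Model II. The second is always $1/2$.*

| $d$ | 2 | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| $\kappa_d$ | 0.250 | 0.192 | 0.160 | 0.140 | 0.091 | 0.019 |

Knowing the reliabilities can matter more than raising them. On a ring whose links are known to have reliability $0.01$, E-DRC succeeds almost surely. If the reliabilities are only known to lie in $[0.25,0.5]$, every algorithm has failure probability at least $1/4$.

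The slowdown near the threshold is also substantial. In Model I with $N=10$, $\bar p=1$ and $\delta=10^{-3}$, the first epoch of R-DCC has 86 slots for $\underline p=0.8$, and 10,320 slots for $\underline p=0.3$.

## 6. CONCLUSION

Under Assumptions 1–3, we have determined how reliable uncertain links must be for exact average consensus against attackers that see all link states. One threshold governs arbitrarily small failure probability, and a strictly larger one governs almost sure success. In the model with outages, a large minimum degree drives the first threshold to zero and leaves the second unchanged.

Three questions remain open. First, the thresholds are worst-case over classes of graphs, and a particular graph may do better. Second, without outages we have not found the exact thresholds for minimum degree $d\ge3$. Third, the attack in Theorem 3 uses the states of distant links, so the first threshold may be lower against attackers that see only their own.

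## References

[1] W. Zheng, Z. He, J. He, C. Zhao, C. Fang. Resilient average consensus: A detection and compensation approach. arXiv:2202.10814, 2022.

[2] H. J. LeBlanc, H. Zhang, X. Koutsoukos, S. Sundaram. Resilient asymptotic consensus in robust networks. *IEEE J. Sel. Areas Commun.*, 31(4), 2013.

[3] S. M. Dibaji, M. Safi, H. Ishii. Resilient distributed averaging. *Proc. American Control Conference*, 2019.

[4] C. N. Hadjicostis, A. D. Domínguez-García. Trustworthy distributed average consensus based on locally assessed trust evaluations. arXiv:2309.00920, 2023.

[5] L. Yuan, H. Ishii. Resilient average consensus with adversaries via distributed detection and recovery. arXiv:2405.18752, 2024.

[6] M. S. Khan, S. S. Naqvi, N. H. Vaidya. Exact Byzantine consensus on undirected graphs under local broadcast model. arXiv:1903.11677, 2019.

[7] N. Sangwan, V. Narayanan, V. M. Prabhakaran. Consensus capacity of noisy broadcast channels. arXiv:2205.06073, 2022.

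[8] J. Cheng, H. Sun, R. Zhou, J. Zhou, Z. Chen. Vigil: Accountable liveness against selective silence. arXiv:2609.18778, 2026.

[9] A. Pelc, D. Peleg. Feasibility and complexity of broadcasting with random transmission failures. *Theoret. Comput. Sci.*, 370, 2007.

[10] P. Fraigniaud, B. Patt-Shamir, S. Rajsbaum. Consensus with stochastic broadcast. arXiv:2608.27336, 2026.

[11] P. Jesus, C. Baquero, P. S. Almeida. Fault-tolerant aggregation by flow updating. *Proc. DAIS*, 2009.

[12] S. Marti, T. J. Giuli, K. Lai, M. Baker. Mitigating routing misbehavior in mobile ad hoc networks. *Proc. MobiCom*, 2000.

[13] J. L. Massey, P. Mathys. The collision channel without feedback. *IEEE Trans. Inf. Theory*, 31(2), 1985.

[14] M. J. Fischer, N. A. Lynch, M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing*, 1(1), 1986.
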